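# Reconstruction of Constant-Depth Multilinear Circuits with Bounded Addition Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a worst-case polynomial-time reconstruction algorithm for multilinear circuits of *any constant depth* whose addition gates, outside the bottom layer, have bounded fan-in. From blackbox access it produces an equivalent multilinear formula with the same depth, no larger top fan-in, and bounded fan-in at the other addition gates above the bottom layer. The algorithm is randomized and works over any field in which roots of constant-degree polynomials can be found. Over $\mathbb{Q}$ it is deterministic. We also reconstruct, in randomized polynomial time and at the same depth, all constant-depth multilinear *occur-$k$* formulas for constant $k$. These have no fan-in restriction.

Gupta, Kayal & Lokam (STOC 2012) treated depth 4 with top fan-in 2. Bhargava, Saraf & Volkovich (SODA 2020) treated depth 4 with constant top fan-in, in time quasi-polynomial in the sizes of the circuit and the field. We know of no earlier polynomial-time algorithm at depth 6, even for fan-in 2.

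The proof reduces reconstruction to the decomposition of constant-size tensors. Its main ingredients are a weighted sunflower lemma, an encoding argument that disposes of the sparse polynomials in the bottom layer, and an induction that collects partial information about inner gates until the top sum can be split.

## 1 Introduction

In the reconstruction problem we may evaluate an unknown polynomial $f\in\mathbb{F}[x_1,\dots,x_n]$ at points of our choice. We are promised that $f$ has a small circuit from some class, and we must write down a small circuit for it. Finding a smallest circuit is NP-hard already for set-multilinear depth-3 circuits [Hås90]. One therefore bounds some parameter of the class and accepts a polynomial loss in size.

Efficient worst-case algorithms are known for sparse polynomials [KS01], read-once formulas [SV14], and multilinear depth-3 circuits with small top fan-in [KS09, BSV21, PSV24]. General depth-3 circuits with constant top fan-in can be reconstructed in quasi-polynomial time [SSV25], and there are recent algorithms for sums of powers [KST26]. Multilinear formulas of larger depth can be reconstructed when they are random [GKL11].

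The first result at depth 4 is due to Gupta, Kayal & Lokam [GKL12], who reconstruct multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuits in randomized polynomial time. Volkovich [Vol17] gave a deterministic version. For constant top fan-in $k$, Bhargava, Saraf & Volkovich [BSV20] gave a deterministic algorithm that takes time quasi-poly$(n,s,|\mathbb{F}|)$ and outputs a multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit of quasi-polynomial size.

Identity testing has gone much further. The tests for multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits [KMSV10, SV11] extend to constant-depth formulas whose leaves are sparse polynomials, with each variable in boundedly many leaves [AvMV15, ASSS16]. In this work we make the same extension for reconstruction in the multilinear setting.

### 1.1 Constant-depth multilinear circuits

Let $\mathcal{C}_0(k,s)=\mathcal{O}_0(k,s)$ be the set of multilinear polynomials with at most $s$ monomials. For $d\ge1$, consider expressions

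$$f=\sum_i T_i=\sum_i\prod_j P_{ij},\tag{1}$$

where, for each $i$, the $P_{ij}$ depend on disjoint sets of variables.

- We write $f\in\mathcal{C}_d(k,s)$ if (1) holds with at most $k$ summands and all $P_{ij}\in\mathcal{C}_{d-1}(k,s)$.
- We write $f\in\mathcal{O}_d(k,s)$ if (1) holds with any number of summands, each variable occurs in at most $k$ of them, and all $P_{ij}\in\mathcal{O}_{d-1}(k,s)$.

Both classes describe circuits of depth $2d+2$ whose product gates and bottom addition gates have unbounded fan-in. The model of [GKL12] is $\mathcal{C}_1(2,s)$, and that of [BSV20] is $\mathcal{C}_1(k,s)$. A formula is *occur-$k$* [ASSS16] if its leaves are sparse polynomials and each variable appears in at most $k$ leaves. Every multilinear occur-$k$ formula of constant depth and size $s$ lies in $\mathcal{O}_d(k,s)$ for a constant $d$.

**Theorem 1.** *For all $k,d\ge1$ there are a constant $b$ and a randomized $\mathrm{poly}(n,s)$-time algorithm with the following property. Given $n$, $s$ and blackbox access to any $f\in\mathcal{C}_d(k,s)$, it outputs with probability at least $1-2^{-n}$ a multilinear formula over $\mathbb{F}$ of depth $2d+2$ that computes $f$. The top fan-in is at most $k$, and all other addition gates above the bottom layer have fan-in at most $b$. Over $\mathbb{Q}$ the algorithm can be made deterministic.*

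**Theorem 2.** *For all $k,d\ge1$ there is a randomized $\mathrm{poly}(n,s)$-time algorithm which, given $n$, $s$ and blackbox access to any $f\in\mathcal{O}_d(k,s)$, outputs with probability at least $1-2^{-n}$ a multilinear formula over $\mathbb{F}$ of depth $2d+2$ that computes $f$.*

Here $\mathbb{F}$ is arbitrary, and we count field operations and root computations for univariate polynomials of constant degree. Over $\mathbb{Q}$ and over finite fields, the bit complexity is polynomial in $n$, $s$ and the bit length of the constants of the hidden circuit. As in [GKL12], when $\mathbb{F}$ is small we query over an extension of polynomial size.

Neither theorem needs a nondegeneracy condition. On the other hand, the output need not be the hidden circuit, which [GKL12] recovers in its nondegenerate case. Our exponents also grow very rapidly with $k$ and $d$.

The case $d\ge2$ cannot be reduced to $d=1$ by multiplying out. Let $\gamma_j=\prod_{i\le r}(1+x_{ij})$. The polynomial $\prod_{j\le r}(1+\gamma_j)$ lies in $\mathcal{C}_2(2,2)$, but for every constant $k$ its multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits have size $2^{\Omega(r)}$. To see this, choose a constant $j_0$ with $2^{j_0}>k$ and set $x_{1j}=-1$ for $j>j_0$. A circuit then gives an identity between at most $k$ gates and the $2^{j_0}$ linearly independent products of $\gamma_1,\dots,\gamma_{j_0}$. Some minimal vanishing subsum contains two of these products, so after its gcd is removed one of its gates still has at least $2^r$ monomials. But in a simple minimal multilinear depth-4 identity of constant top fan-in, every gate has sparsity polynomial in the size [SV11].

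### 1.2 Basic idea and approach

We begin with an easy instance. Suppose that a large constant number of variables, called *probes*, lie in pairwise different factors of each $T_i$, and that no two $T_i$ have the same factor at a probe. As a polynomial in the probes, $f$ is then a constant-size tensor with a unique decomposition. From it we get blackboxes for the $T_i$, which we factor and reconstruct recursively.

In general a single factor may contain all the probes. An inner gate can be opened up, but a sparse polynomial can look arbitrary on a few variables. We remove such a polynomial by passing to the coefficient of a monomial that it lacks. To find suitable monomials we use *handles*. A handle for a factor $u$ is a set of variables of $u$, together with many monomials that $u$ has in those variables.

**Reconstruction Program:**

1. **Many handles split the sum.** Given handles for many factors that are not common to all the $T_i$, we get a blackbox for a proper subsum of (1), or a handle for a factor of greater depth (Section 4.3).
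2. **Density gives a first handle.** If $f$ has a dense irreducible factor that is not common to all the $T_i$, we get a proper subsum or a handle (Section 4.4).
3. **Collect handles.** We open up the constantly many factors for which we hold handles, and apply induction on depth. This gives a new handle, or shows that the factors of $f$ have smaller depth than $f$.
4. **Recurse** on the factors of the subsums found.

Grouping top gates into clusters and learning the clusters separately is an idea from [KS09, BSV20]. Step 1 uses a weighted variant of the sunflower lemma [ER60], whose role resembles that of shattering in [AvMV15]. The tensor step is Jennrich's simultaneous diagonalization [Har70], lifted along lines as in [KT90].

## 2 Preliminaries

**Notation.** We treat $k$ and $d$ as constants and assume $s>n$. Let $X$ be the set of variables, and $\mathsf{var}(g)$ the set of those on which $g$ depends. We say that $g$ *contains* or *meets* a set if $\mathsf{var}(g)$ does.

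Irreducible factors are scaled so that their lexicographically first monomial has coefficient 1. The irreducible factors of a multilinear $g\neq0$ are variable-disjoint. We write $\pi_x(g)$ for the one containing $x$, and put $\pi_x(g)=1$ if $x\notin\mathsf{var}(g)$.

For $Z\subseteq X$ and $\nu\in\{0,1\}^Z$, let $[\nu]g$ be the coefficient of $\prod_{x\in Z}x^{\nu_x}$ in $g$, viewed as a polynomial in $Z$. Let $\|g\|_Z$ be the number of monomials of $g$ in this view. For multilinear $g$ this is the size of
$$\mathrm{supp}_Z(g)=\{\nu\in\{0,1\}^Z:[\nu]g\ne0\}.$$
If $\nu$ has a 1 outside $\mathsf{var}(g)$, then $[\nu]g=0$. Otherwise $[\nu]$ acts on a variable-disjoint product one factor at a time. In particular, $\|\cdot\|_Z$ is multiplicative on such products.

**Obtaining an object.** We say that we can *obtain* an object of some description if an algorithm, given the blackbox and the objects obtained earlier, runs in time $s^{O(1)}$ and outputs such an object with probability at least $s^{-O(1)}$. The algorithm may depend only on the constants. To obtain a polynomial means to output a blackbox for it, that is, a deterministic $s^{O(1)}$-time procedure that queries $f$ and is correct at every point.

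A constant number of such steps can be composed. In particular, we may *guess* constantly many elements of polynomial-size lists, $O(\log s)$ bits, and which case of a proof has occurred. All runs are clocked, so wrong guesses cost only polynomial time.

**Blackbox identity testing.** A nonzero polynomial of degree $\delta$ vanishes at a random point of $S^n$ with probability at most $\delta/|S|$ [Sch80, Zip79]. We use this to test for zero, with the error made negligible by repetition, and to find points where a polynomial does not vanish.

**Weights on variables.** The next lemma is a standard use of entropy.

**Lemma 1.** *Let $\Omega\subseteq\{0,1\}^Z$ with $|\Omega|\ge2$. There is a probability measure $w$ on $Z$ such that, for every $V\subseteq Z$, the members of $\Omega$ have at least $|\Omega|^{w(V)}$ distinct restrictions to $V$.*

*Proof.* Order $Z$, let $\xi$ be uniform on $\Omega$, and put $w(x)=\mathrm{H}(\xi_x\mid\xi_{<x})/\log|\Omega|$. By the chain rule, $w(Z)=1$. Since conditioning does not increase entropy, $\mathrm{H}(\xi_V)\ge w(V)\log|\Omega|$. ∎

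### 2.1 Operations on multilinear polynomials

We use the operators $D_x(g,g')=\partial_xg\cdot g'-\partial_xg'\cdot g$ of [KMSV10, SV11] and $\Delta_{xy}(g)=g_{00}g_{11}-g_{10}g_{01}$ of [GKL12], where $g_{ij}=g|_{x=i,y=j}$.

**Lemma 2** ([GKL12, Lemma 6, Corollary 1, Lemma 10])**.** *Let $g,g'$ be nonzero and multilinear.*

1. *$D_x(g,g')=0$ if and only if $\pi_x(g)=\pi_x(g')$.*
2. *For distinct $x,y\in\mathsf{var}(g)$, we have $\Delta_{xy}(g)\ne0$ if and only if $\pi_x(g)=\pi_y(g)$.*
3. *If $g$ divides a nonzero polynomial $Q$, then $\|g\|_Y\le\|Q\|_Y$ for every $Y\subseteq X$.*

Part 3 is the Density Lemma of [GKL12], applied over the field $\mathbb{F}(X\setminus Y)$.

**Lemma 3.** *From a blackbox for a multilinear $g\ne0$ we can compute, in randomized polynomial time, a blackbox for any $[\nu]g$, and blackboxes and variable sets for the irreducible factors of $g$. We can list the first $q$ members of $\mathrm{supp}_Z(g)$ in time $\mathrm{poly}(n,q)$, and so interpolate $g$ if it is sparse. We can also form a blackbox for an exact quotient of two blackbox polynomials of degree $O(n)$.*

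*Proof.* For $[\nu]g$, substitute $\nu_x\theta$ for each $x\in Z$ and interpolate the coefficient of $\theta^{\sum\nu_x}$. To list a support, run depth-first search on prefixes $\nu$, pruning when $[\nu]g=0$.

Lemma 2(2) gives the variable sets of the factors. Each factor is a scaled restriction of $g$, with the other variables fixed according to a point where $g\neq0$.

For a quotient, fix a point $a_0$ where the denominator is nonzero. To evaluate at $a$, divide the two univariate restrictions to the line through $a_0$ and $a$. ∎

## 3 Splitting a Sum of Products with Separated Probes

This section treats the easy instance of Section 1.2, in the form needed later. For a constant $K$, put $N_0=(2K+1)K^K$.

**Lemma 4.** *Let $g=\sum_i g_i$ be a sum of at most $K$ nonzero multilinear polynomials. Suppose there are $N_0$ variables, the probes, such that no irreducible factor of any $g_i$ contains two of them. Let $J$ be a nonempty set of indices such that, for every probe $p$, the factor $\pi_p(g_i)$ takes a single value for $i\in J$ and never takes that value for $i\notin J$. Put $G=\sum_{i\in J}g_i$.*

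1. *We can obtain $G$ from $g$.*
2. *If $G\ne0$, then $g\neq0$. Moreover, the product $G^\circ$ of those irreducible factors of $G$ that contain no probe satisfies $\|G^\circ\|_Y\le K!\,\|g\|_Y^K$ for every $Y$.*

*Proof.* We may assume $G\ne0$, since the zero polynomial can be guessed. Each probe $p$ partitions the indices according to the value of $\pi_p(g_i)$. Some $2K+1$ probes give the same partition, and $J$ is one of its classes. Guess these probes, and divide them into two sets $S,S'$ of size $K$ and a single variable $y$.

Let $G_1=G,G_2,\dots,G_r$ be the nonzero class sums. Each is a variable-disjoint product
$$G_j=u_j\,e_j\,v_j,\qquad u_j=\prod_{p\in S}\pi_p(G_j),\qquad v_j=\prod_{p\in S'}\pi_p(G_j).$$
Here $e_j$ does not meet $S\cup S'$, and $u_j,v_j$ do not contain $y$. At each of the $2K+1$ probes, the factors $\pi_p(G_1),\dots,\pi_p(G_r)$ are distinct.

The vector $([\sigma]u_j)_{\sigma\in\{0,1\}^S}$ is a tensor product of $K$ nonzero vectors in $\mathbb{F}(X)^2$, one for each $p\in S$. By Lemma 2(1), at each position the vectors for different $j$ are not proportional. Fix $j$. For each $j'\ne j$, use a separate position to apply a linear functional that annihilates the vector of $j'$ but not that of $j$. This shows that the $r$ tensor products are linearly independent. The same holds for the $v_j$.

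We can therefore guess $r$ values of $\sigma\in\{0,1\}^S$ and $r$ values of $\tau\in\{0,1\}^{S'}$ for which $U=([\sigma]u_j)$ and $W=([\tau]v_j)$ are invertible $r\times r$ matrices. Then
$$M:=([\sigma][\tau]g)_{\sigma,\tau}=U\,\mathrm{diag}(e_1,\dots,e_r)\,W^{\mathsf T}.\tag{2}$$
So $\det M\ne0$, and hence $g\ne0$. Also $G^\circ$ divides $e_1$, which divides $\det M$. Since $\|\det M\|_Y\le K!\,\|g\|_Y^K$, part 2 follows from Lemma 2(3).

For part 1, equation (2) gives
$$A:=(\partial_yM)M^{-1}=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_r)\,U^{-1},\qquad\lambda_j=\partial_ye_j/e_j.$$
The $\lambda_j$ are distinct by Lemma 2(1). Consider the row vector $\rho=([\tau]g)_\tau=(u_je_j)_j\,W^{\mathsf T}$ and the column vector $\chi=([\sigma]g)_\sigma=U\,(e_jv_j)_j$. Substituting these expressions, we get
$$G=\rho\,M^{-1}\Big(\prod_{j\ne1}\frac{A-\lambda_jI}{\lambda_1-\lambda_j}\Big)\chi.\tag{3}$$

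A random point $a_0$ is likely to make $\det M\cdot\prod_{j<j'}D_y(e_j,e_{j'})$ nonzero. Fix such a point, find the $r$ distinct eigenvalues of $A(a_0)$, and guess which is $\lambda_1(a_0)$.

To evaluate $G$ at any point $a$, restrict to the line $a_0+\theta(a-a_0)$ and interpolate $M,\partial_yM,\rho,\chi$ on it. Each $\lambda_j$ is a root of the characteristic polynomial of $A$ that is simple at $\theta=0$, so Newton iteration computes it modulo $\theta^{n+1}$. All denominators in (3) are nonzero at $\theta=0$. Thus (3) gives the restriction of $G$ modulo $\theta^{n+1}$, and this is exact because $\deg G\le n$. Now set $\theta=1$. ∎

## 4 Reconstruction of Constant-Depth Multilinear Circuits

Sections 4.1–4.4 serve both theorems. Let $\mathcal{K}_h$ stand for $\mathcal{C}_h(k,s)$ throughout, or for $\mathcal{O}_h(k,s)$ throughout. These classes increase with $h$. By induction on $h$, they are closed under scaling, substituting constants and applying $[\nu]$. Hence they are closed under taking factors.

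An *atom* is an irreducible member of $\mathcal{K}_{d-1}$, scaled as in Section 2. Its *height* is the least $h$ for which it lies in $\mathcal{K}_h$. Atoms of height 0 are *leaves*. For each atom $u$ of positive height, fix an *expansion* $u=\sum_jW_j$ with these properties:

- each $W_j$ is a nonzero scalar times a variable-disjoint product of atoms of smaller height;
- $\mathsf{var}(W_j)\subseteq\mathsf{var}(u)$, which we ensure by setting all other variables to 0;
- each variable lies in at most $k$ of the $W_j$, and in the case of $\mathcal{C}$ there are at most $k$ of them altogether.

The *descendants* of $u$ are the irreducible factors of the $W_j$, together with their descendants.

An *$m$-sum* is a tuple $C=(T_i)$ of at most $m$ nonzero multilinear polynomials whose irreducible factors are atoms. Its *value* is $f=\sum_iT_i$. The *factors of $C$* are the irreducible factors of the $T_i$. A factor is *shared* if it divides every $T_i$, and *unshared* otherwise. A *proper subsum* is the sum of some, but not all, of the $T_i$. The number $m$ is always a constant. Algorithms see only $f$; the tuple and the expansions appear only in the analysis.

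**Definition.** An *$\alpha$-handle* for $u$ is an explicitly listed pair $(Z,\Omega)$ with
$$Z\subseteq\mathsf{var}(u),\qquad\Omega\subseteq\{0,1\}^Z,\qquad|\Omega\cap\mathrm{supp}_Z(u)|\ge s^\alpha.$$

Given $C$, let $\mathcal{N}$ consist of its factors, their descendants, and the products $W_j$ in the expansions of all these atoms. Each variable lies in at most $\kappa:=2m(k+1)^d$ members of $\mathcal{N}$. Put $K=mk^d$ and $N_1=N_0+4$, with $N_0$ as in Section 3.

### 4.1 Sunflowers

**Lemma 5.** *For all $\kappa\ge0$ and $N\ge2$ there are $c$ and $\eta>0$ with the following property. Let $\mathcal{E}$ be a family of subsets of a finite set, with repetitions allowed and no point in more than $\kappa$ members. Let $w_1,\dots,w_c$ be probability measures on that set. Then there are indices $j_1<\dots<j_N$ and sets $V_1,\dots,V_N$ such that:*

- *$V_l$ lies in the support of $w_{j_l}$, and $w_{j_l}(V_l)\ge\eta$;*
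- *every member of $\mathcal{E}$ contains $\bigcup_lV_l$ or meets at most one $V_l$.*

*Proof.* The support condition can be met at the end by shrinking the sets. We use induction on $\kappa$, the case $\kappa=0$ being trivial. Let $c',\eta'$ be the constants for $\kappa-1$, and put
$$\varepsilon=\frac1{32\kappa N^{2\kappa+1}},\quad\varepsilon'=\frac{\varepsilon}{2\kappa N},\quad c=N\Big(\frac{2\kappa c'}{\varepsilon}+1\Big),\quad\eta=\min\Big(\varepsilon'\eta',\frac1{4N^\kappa}\Big).$$

Suppose some $e\in\mathcal{E}$ has $w_j(e)\ge\varepsilon'$ for $c'$ indices $j$. Condition these measures on $e$, and intersect the other members with $e$. Each point now lies in at most $\kappa-1$ members, and induction gives the required sets inside $e$.

Otherwise, call $e$ *big for $j$* if $w_j(e)\ge\varepsilon$. At most $\kappa/\varepsilon$ members are big for a given $j$. Draw an arc from $j$ to $j'\ne j$ if some member big for $j$ has $w_{j'}$-measure at least $\varepsilon'$. Out-degrees are at most $\kappa c'/\varepsilon$, so there is an independent set of $N$ indices. Rename them $1,\dots,N$, in order.

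No member is big for two of these indices. Give color $l$ to the members big for $l$, and give all other members independent uniform colors from $\{1,\dots,N\}$. Let $V_l$ be the set of points that lie only in members of color $l$.

The members big for indices other than $l$ cover $w_l$-measure at most $N\kappa\varepsilon'/\varepsilon=1/2$. Every other point joins $V_l$ with probability at least $N^{-\kappa}$. So $\mathbb{E}\,w_l(V_l)\ge N^{-\kappa}/2$.

Two points behave independently unless they lie in a common randomly colored member, and such a member has $w_l$-measure below $\varepsilon$. So $w_l(V_l)$ has variance at most $\kappa\varepsilon$. By Chebyshev's inequality,
$$\Pr[w_l(V_l)<N^{-\kappa}/4]\le16\kappa\varepsilon N^{2\kappa}=1/(2N).$$
Some coloring therefore works for all $l$. ∎

A *sunflower* for $C$ is a sequence of $N\ge2$ nonempty sets of variables $V_1,\dots,V_N$, with union $V$, such that every member of $\mathcal{N}$ contains $V$ or meets at most one $V_l$. Members that contain $V$ are called *core*.

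**Terms.** A multilinear product has at most one core irreducible factor. Starting from each $T_i$, repeatedly replace a core irreducible factor of positive height by its expansion, and multiply out. This writes $f$ as a sum of *terms*, of three kinds.

- A term is *thin* if it arose by choosing a non-core $W_j$ in some expansion. It then meets at most one $V_l$, and is not expanded further.
- A term is *noisy* if it has a core leaf as a factor.
- All other terms are *clean*. No irreducible factor of a clean term meets two of the $V_l$.

An expansion has at most $k$ core products, so there are at most $K$ clean terms, however large $N$ is. If some clean term contains $V$, then the $V_l$ are pairwise disjoint. Replacing the $V_l$ by nonempty subsets, or discarding some while keeping at least two, changes neither the core nor the terms.

**Homogeneity.** Let $\mathcal{G}$ be a family of at most $2K$ nonzero multilinear polynomials. The sunflower is *homogeneous for $\mathcal{G}$* if, for all $g,g'\in\mathcal{G}\cup\{1\}$, each of the statements
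$$\pi_x(g)=\pi_x(g'),\qquad\mathsf{var}(\pi_x(g))\subseteq\mathsf{var}(\pi_x(g'))$$
holds for every $x\in V$ or for none. The first statement then divides $\mathcal{G}$ into *classes*. Taking $g'=1$ shows that each $g\in\mathcal{G}$ contains $V$ or is disjoint from it.

Homogeneity is cheap to achieve. Each variable has one of at most $q:=4^{(2K+1)^2}$ truth patterns. Keep the heaviest pattern within each $V_l$, and then keep the sets with the most frequent pattern. This loses a factor of at most $q$ in the number of sets and in the measure of each.

### 4.2 Isolating a class of terms

Fix a sunflower $V_1,\dots,V_{N_1}$ that is homogeneous for the clean terms, and a clean term $t$ that contains $V$. Let $\Gamma$ be the class of $t$ among the clean terms, and let $H$ be the sum of $\Gamma$. Let $R_l$ be the product of the distinct $\pi_x(t)$ with $x\in V_l$. The $R_l$ are variable-disjoint and divide every member of $\Gamma$. Let $I$ be the set of indices $i$ such that $T_i$ has no core irreducible factor and belongs to $\Gamma$.

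**Lemma 6.** *Let $\alpha\ge1$. Suppose that for $l=1,\dots,4$ we are given $Z_l\subseteq\mathsf{var}(R_l)$ and a polynomial-size set $\Omega_l\subseteq\{0,1\}^{Z_l}$. Suppose also that the members of $\Omega_l\cap\mathrm{supp}_{Z_l}(t)$ have at least $s^\alpha+\kappa s+1$ distinct restrictions to $Z_l\cap V_l$. Then one of the following holds.*

1. *$H=\sum_{i\in I}T_i$, and we can obtain $H$.*
2. *$(Z_1,\Omega_1)$ is an $\alpha$-handle for a core factor $u$ of $C$, and every $\pi_x(t)$ with $x\in V$ is a descendant of $u$.*

*Proof.* Call $\omega_l\in\Omega_l\cap\mathrm{supp}_{Z_l}(t)$ *good* if its restriction to $Z_l\cap V_l$ is nonzero and lies outside $\mathrm{supp}_{Z_l\cap V_l}(L)$ for every core leaf $L$. At most $\kappa s+1$ restrictions are excluded, so at least $s^\alpha$ strings are good for each $l$.

Let $\omega=(\omega_1,\omega_2)$ with both parts good. Then $[\omega]$ annihilates the noisy terms. It also annihilates the thin terms, because $\omega$ has a 1 in each of $V_1$ and $V_2$. Choose one probe from each of $V_5,\dots,V_{N_1}$.

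**Claim.** *Let $t'$ be a clean term and $y$ a probe. If $t'\in\Gamma$, then $[\omega]t'\ne0$ and $\pi_y([\omega]t')=\pi_y(t)$. If $t'\notin\Gamma$ and $[\omega]t'\ne0$, then $\pi_y([\omega]t')\ne\pi_y(t)$.*

*Proof of Claim.* For $t'\in\Gamma$, the operation $[\omega]$ changes only $R_1R_2$, and it does not annihilate this product. Now let $t'\notin\Gamma$. By homogeneity there are two cases.

In the first case, $\mathsf{var}(\pi_x(t))\not\subseteq\mathsf{var}(\pi_x(t'))$ for all $x\in V$. The variables of $\pi_y([\omega]t')$ lie among those of $\pi_y(t')$, so it cannot equal $\pi_y(t)$.

In the second case, $\mathsf{var}(\pi_x(t))\subseteq\mathsf{var}(\pi_x(t'))$ for all $x\in V$. Then $Z_1\cup Z_2$ is covered by irreducible factors of $t'$ that meet $V_1\cup V_2$. Since $t'$ is clean, $\pi_y(t')$ is not one of them. Hence $\pi_y([\omega]t')=\pi_y(t')\ne\pi_y(t)$. □

By the Claim, Lemma 4 applies to $[\omega]f$, with $J$ given by $\Gamma$. So after guessing $\omega$ we obtain $[\omega]H$. In the same way we obtain $[\omega']H$ for a good pair $\omega'=(\omega_3,\omega_4)$. The two operations act on the variable-disjoint divisors $R_1R_2$ and $R_3R_4$ of $H$. Therefore either $H=0$, or
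$$H=\frac{[\omega]H\cdot[\omega']H}{[\omega'][\omega]H}.$$
In both cases we obtain $H$.

Let $H_i$ be the sum of the members of $\Gamma$ that come from $T_i$. If $H_i=0$ whenever $T_i$ has a core irreducible factor, then conclusion 1 holds.

Otherwise some $T_i$ has a core irreducible factor $u$, and $H_i\ne0$. Since $T_i$ gives rise to clean terms, $u$ was expanded. Since $T_i/u$ is disjoint from $V$, every $\pi_x(t)$ with $x\in V$ is a descendant of $u$. In particular, $Z_1\subseteq\mathsf{var}(u)$.

For every good pair $\omega$ we have $[\omega]H_i\ne0$, because $R_1R_2$ divides $H_i$. The Claim and Lemma 4(2), applied to the terms coming from $T_i$ alone, give $[\omega]T_i\ne0$. Thus every good $\omega_1$ lies in $\mathrm{supp}_{Z_1}(u)$, and conclusion 2 holds. ∎

### 4.3 Splitting when many handles are known

**Lemma 7.** *For all $m$ and $\alpha\ge1$ there are constants $c_0$ and $\alpha'\ge\alpha$ with the following property. Suppose we have obtained $\alpha'$-handles for $c_0$ distinct unshared factors of an $m$-sum, all of height $h$. Then we can obtain a proper subsum, or an $\alpha$-handle for an unshared factor of height greater than $h$.*

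*Proof.* Take $c,\eta$ from Lemma 5 with $N=qN_1$, and let $c_0=mc$. Choose an integer $\alpha'$ such that $s^{\alpha'\eta/q}\ge s^\alpha+\kappa s+1$ for all $s\ge2$.

Some $c$ of the given factors, say $P_1,\dots,P_c$, divide the same summand, say $T_1$. Let $(Z^j,\Omega^j)$ be the handle for $P_j$. Let $w_j$ be the measure that Lemma 1 gives for $\Omega^j\cap\mathrm{supp}_{Z^j}(P_j)$. Apply Lemma 5 to the variable sets of the members of $\mathcal{N}$, and homogenize for the clean terms. We get a sunflower $V_1,\dots,V_{N_1}$ with $V_l\subseteq Z^{j_l}$ and $w_{j_l}(V_l)\ge\eta/q$.

The summand $T_1$ contains $V$ and has no core irreducible factor. So it is a clean term, with $R_l=P_{j_l}$. Lemma 6 applies with $t=T_1$ and the handles for $P_{j_1},\dots,P_{j_4}$, whose indices we guess.

In its first case, $1\in I$. Also $I$ is not the whole index set, because the unshared factor $P_{j_1}$ divides every $T_i$ with $i\in I$. So $H$ is a proper subsum.

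In its second case, $u$ is core and hence does not divide $T_1$, so it is unshared. It has $P_{j_1}$ as a descendant, so its height exceeds $h$. ∎

### 4.4 Obtaining a first handle

Without handles, we need another way to remove the noisy terms. We will find a suitable monomial among the prefixes of the monomials of $f$.

Give each atom $u\in\mathcal{N}$ a set of at most $s$ *templates* in $\{0,1\}^{\mathsf{var}(u)}$. The templates of a leaf are its monomials. Any other atom has only the all-zero template. Call $u$ *alive* at a partial assignment $\nu$ if some template agrees with $\nu$ wherever both are defined, and *dead* otherwise.

Let $Y=\{y_1,\dots,y_r\}$ be an ordered set of variables. A *prefix* is an initial segment $\nu\in\{0,1\}^p$ of a member of $\mathrm{supp}_Y(f)$. It is *$(L,\beta)$-covered* if there are at most $L$ atoms, all alive at $\nu$, such that
$$\|[\nu]f\|_U<s^\beta,$$
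where $U$ is the set of variables among $y_{p+1},\dots,y_r$ that lie in none of these atoms.

**Lemma 8.** *For all $m,L,\beta$ there is a constant $a$ such that, if every prefix is $(L,\beta)$-covered, then $\|f\|_Y\le s^a$.*

*Proof.* A *predictor* is a function $\varphi$ from binary strings to bits. It is *right for $\mu$ on $S\subseteq Y$* if $\varphi(\mu_1,\dots,\mu_{i-1})=\mu_i$ whenever $y_i\in S$. Put $a_0=\beta$ and $a_j=\beta+L(2+a_{j-1})$. We prove the following by induction on $j$.

> Let $\nu$ be a prefix of length $p$, and let $S\subseteq\{y_{p+1},\dots,y_r\}$. Suppose each variable of $S$ lies in at most $j$ atoms alive at $\nu$. Then there is a list of at most $s^{a_j}$ predictors such that, for every $\mu\in\mathrm{supp}_Y(f)$ extending $\nu$, one of them is right for $\mu$ on $S$.

Fix a cover of $\nu$, with uncovered set $U$. We describe a predictor for $\mu$ by a short record. First record $\mu|_U$, which lies in $\mathrm{supp}_U([\nu]f)$ and so has fewer than $s^\beta$ possible values. If $j=0$, then $S\subseteq U$ and we are done.

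If $j>0$, record three more items for each atom $u$ of the cover:

1. the first position $i_u$ such that $u$ is dead at $\mu_{\le i_u}$, or the fact that there is none;
2. a template of $u$ that agrees with $\mu$ before position $i_u$, or throughout if there is no such position;
3. if $i_u$ exists, the index of a predictor that is right for $\mu$, in the list for the prefix $\mu_{\le i_u}$ and the set $S\cap\mathsf{var}(u)\cap\{y_i:i>i_u\}$.

The list in item 3 exists by induction, since $u$ has died and dead atoms stay dead. The three items have at most $s$, $s$ and $s^{a_{j-1}}$ possible values.

The record determines a predictor. On $U$ it uses the stored values. On $S\cap\mathsf{var}(u)$ it follows the template before position $i_u$ and contradicts the template at $i_u$. After $i_u$ it reads $\mu_{\le i_u}$ from its input, which identifies the list in item 3, and it follows the indexed predictor. There are at most $s^{a_j}$ records, so the induction is complete.

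Now take $\nu$ empty, $S=Y$ and $j=\kappa$. A predictor is right on all of $Y$ for only one string, so we may take $a=a_\kappa$. ∎

**Lemma 9.** *For all $m$ and $\alpha\ge1$ there is a constant $a$ with the following property. Let $f\ne0$ be the value of an $m$-sum. Suppose $f$ has an irreducible factor $B$ that is not a shared factor and has more than $s^a$ monomials. Then we can obtain a proper subsum, or an $\alpha$-handle for an unshared factor of positive height.*

*Proof.* Take $c,\eta$ from Lemma 5 with $N=qKN_1$, and put $L=\lceil c\kappa/\eta\rceil$. Choose $\beta$ such that $s^{\beta\eta/q}\ge K(s^\alpha+\kappa s+1)$ for all $s\ge2$. Take $a$ from Lemma 8.

*Step 1: an uncovered prefix.* Guess $B$, and let $Y$ be the shortest initial segment of $\mathsf{var}(B)$ with $\|f\|_Y>s^a$. Then $\|f\|_Y\le2s^a$, so we can list all prefixes. By Lemma 8, some prefix $\nu$ is not $(L,\beta)$-covered. Guess it, and put $g=[\nu]f$.

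*Step 2: a sunflower whose core atoms are dead.* Define sets $U_j$ and measures $w_j$ for $j=1,\dots,c$ in turn. Consider the atoms alive at $\nu$ whose variable sets have measure at least $\eta$ under some earlier $w_{j'}$. There are at most $L$ of them. Let $U_j$ consist of the variables of $Y$ after the prefix that lie in none of these atoms. Since $\nu$ is not covered, $\|g\|_{U_j}\ge s^\beta$. Let $w_j$ be the measure that Lemma 1 gives for $\mathrm{supp}_{U_j}(g)$.

Lemma 5 gives a sunflower with $V_l\subseteq U_{j_l}$. A core atom has $w_{j_1}$-measure at least $\eta$ and meets $U_{j_2}$, so it is dead at $\nu$.

Consequently $[\nu]$ annihilates every noisy term. Also, $\nu$ assigns 1 to some variable of each core atom of positive height. In the expansion of that atom, only the at most $k$ products containing this variable can survive. So at most $K$ terms $t$ have a nonzero *image* $[\nu]t$, and $g$ is the sum of these images.

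Homogenize for the family consisting of the clean terms and the nonzero images. We keep $KN_1$ sets, each with
$$\|g\|_{V_l}\ge K(s^\alpha+\kappa s+1).$$
A thin term misses some $V_l$, so by homogeneity its image is disjoint from $V$.

*Step 3: a dense class.* Group the nonzero images into their at most $K$ classes. For each $l$, some class sum has at least $s^\alpha+\kappa s+1$ monomials in $V_l$. One class sum $G$ does so for $N_1$ values of $l$. Keep only those sets, and renumber them.

The images in this class contain $V$, so they come from clean terms. With probes from $V_5,\dots,V_{N_1}$, Lemma 4 lets us obtain $G$, and it gives $\|G^\circ\|_Y\le K!\,(2s^a)^K$.

When $[\nu]t\ne0$, the factor $\pi_x([\nu]t)$ is determined by $\pi_x(t)$. So the nonzero images of one class of clean terms all lie in one class of images. Since $G\neq0$, there is therefore a class $\Gamma$ of clean terms, with sum $H\ne0$, containing a term $t$ whose nonzero image contributes to $G$. This $t$ contains $V$. Define $R_l$ and $I$ for it as in Section 4.2.

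*Step 4: the input to Lemma 6.* For $l\le4$, let $R'_l$ be the product of the distinct $\pi_x([\nu]t)$ with $x\in V_l$. Then $\mathsf{var}(R'_l)\subseteq\mathsf{var}(R_l)$, and $R'_l$ divides $G^\circ$. Also $G/R'_l$ is disjoint from $V_l$, so $\|R'_l\|_{V_l}=\|G\|_{V_l}$.

Let $Q_l$ be the product of the irreducible factors $P$ of $R'_l$ with $\|P\|_Y\ge2$. The polynomial $G^\circ$ has only $O(\log s)$ such factors, so we can guess $Q_l$. Put
$$Z_l=\mathsf{var}(Q_l)\cap Y,\qquad\Omega_l=\mathrm{supp}_{Z_l}(Q_l).$$
We can list $\Omega_l$, since $|\Omega_l|\le\|G^\circ\|_Y$. It is contained in $\mathrm{supp}_{Z_l}(t)$, since $Q_l$ divides $[\nu]t$. The number of its restrictions to $Z_l\cap V_l$ is
$$\|Q_l\|_{V_l}=\|R'_l\|_{V_l}\ge s^\alpha+\kappa s+1.$$

So Lemma 6 applies. Every shared factor is an irreducible factor of $f$ other than $B$, and hence is disjoint from $V\subseteq\mathsf{var}(B)$.

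In the first case of Lemma 6, $I\ne\emptyset$ because $H\ne0$. Also $I$ is not the whole index set, since otherwise $\pi_x(t)$ would be shared for $x\in V$. So $H$ is a proper subsum. In the second case, $u$ contains $V$ and so is unshared. It has descendants, so its height is positive. ∎

### 4.5 Proof of Theorem 1

Here $\mathcal{K}_h=\mathcal{C}_h(k,s)$. Call an $m$-sum *$(h,b)$-resolved* if its value is zero, or if every irreducible factor of its value is shared or lies in $\mathcal{C}_h(b,s^b)$.

**Lemma 10.** *For all $h\ge0$, $m$ and $\alpha\ge1$ there is a constant $b$ such that, from the value $f$ of any $m$-sum $C$, we can obtain one of the following:*

1. *an $\alpha$-handle for an unshared factor of $C$ of height greater than $h$;*
2. *the values of the parts in some partition of $C$ into $(h,b)$-resolved subtuples.*

*Proof.* We use induction on $h$ and, for fixed $h$, on $m$. A 1-sum is resolved. Whenever we obtain a proper subsum, we also have its complement, and we finish by applying the induction hypothesis to both. This is valid because an unshared factor of a subtuple is unshared in $C$.

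For $h=0$, take $b\ge a$, with $a$ from Lemma 9. Either $C$ is itself resolved, or that lemma applies.

Let $h\ge1$, and take $c_0,\alpha'$ from Lemma 7. We grow a set $\mathcal{B}$, initially empty, of unshared factors of height $h$ for which we have obtained $\alpha'$-handles. Call an $\alpha'$-handle *new* if it belongs to an unshared factor of $C$ that is outside $\mathcal{B}$ and has height at least $h$. A new handle either gives outcome 1 or enlarges $\mathcal{B}$. When $|\mathcal{B}|=c_0$, Lemma 7 finishes the proof. So it suffices to show that, while $|\mathcal{B}|<c_0$, we can obtain a new handle or else $C$ is resolved.

In each $T_i$, replace the factors that belong to $\mathcal{B}$ by their expansions, and multiply out. This gives an $mk^{c_0}$-sum $C'$ with the same value $f$. Every factor of $C'$ of height at least $h$ is a factor of $C$ outside $\mathcal{B}$. Every shared factor of $C$ is shared in $C'$.

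Apply the induction hypothesis to $C'$, with $h-1$ and $\alpha'$, and let $b'$ be its constant. If it gives a handle, that handle is new. Otherwise we obtain $g_1,\dots,g_r$ with sum $f$, where $r\le mk^{c_0}$. Every irreducible factor of a nonzero $g_j$ is a factor of $C'$ or lies in $\mathcal{C}_{h-1}(b',s^{b'})$.

Suppose one of these irreducible factors, $u$, is a factor of $C'$ that has height at least $h$, is unshared in $C$, and has at least $s^{\alpha'}$ monomials. We factor the $g_j$ and guess $u$. Its variable set, together with its first $s^{\alpha'}$ monomials, is a new handle.

Suppose there is no such $u$. Let $P$ be the product of the shared factors of $C$, which divides every $g_j$. Take $b\ge\max(b',k,\alpha',mk^{c_0})$. Every irreducible factor of a nonzero $g_j/P$ then lies in $\mathcal{C}_{h-1}(b,s^b)$. Hence $f/P=\sum_jg_j/P$ lies in $\mathcal{C}_h(b,s^b)$. This class is closed under factors, so $C$ is $(h,b)$-resolved. ∎

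We now give the algorithm. Let $b\ge k$ be the constant of Lemma 10 for $h=d-1$, $m=k$ and $\alpha=1$.

**Algorithm:** `RECON`$(d,k,s,f)$

*Input:* a blackbox for $f\in\mathcal{C}_d(k,s)$.

*Output:* a formula for $f$, or `FAIL`.

1. If $d=0$, interpolate $f$ and return the result.
2. Repeat the following $s^{O(1)}$ times.
   - (a) Run the procedure of Lemma 10 to get at most $k$ blackboxes $f_i$.
   - (b) Factor each nonzero $f_i$, and call `RECON`$(d-1,b,s^b,\cdot)$ on each irreducible factor.
   - (c) Form the corresponding sum of products. Return it if its products are variable-disjoint, its constants lie in $\mathbb{F}$, and it passes an identity test against $f$.
3. Return `FAIL`.

*Proof of Theorem 1. Running time.* The recursion has constant depth and makes polynomially many clocked calls at each level. Blackboxes are nested only to constant depth. Over $\mathbb{Q}$, each level of nesting uses interpolation, division, rational root finding, or Newton iteration to precision $n+1$. Each of these increases bit lengths only polynomially.

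*Correctness.* The polynomial $f$ is the value of a $k$-sum. No atom has height above $d-1$, so only outcome 2 of Lemma 10 is possible. Hence, with high probability, some repetition finds the values $f_i$ of the parts of a resolved partition. Their irreducible factors are defined over $\mathbb{F}$ and lie in $\mathcal{C}_{d-1}(b,s^b)$. By induction on $d$, the recursive calls reconstruct these factors with depth $2d$ and with bounded addition fan-in above the bottom layer. Step (c) rejects incorrect formulas with high probability. The constant in the theorem is the largest $b$ met in the recursion.

*Derandomization over $\mathbb{Q}$.* We use the following result [ASSS16, Theorem 1.2]: in characteristic zero, a hitting set for occur-$k'$ formulas of depth $d'$ and size $s'$, multilinear or not, can be constructed in time $\mathrm{poly}(s')$ for constant $k'$ and $d'$.

Enumerate all the guesses. The remaining uses of randomness are zero tests and choices of nonvanishing points. Along a correct sequence of guesses, each polynomial involved is a constant-size polynomial expression in members of $\mathcal{C}_d(O(1),s^{O(1)})$. So is the difference tested in step (c), for any candidate, whenever the input is valid. All these polynomials have occur-$O(1)$ formulas of constant depth and polynomial size. We may therefore run the zero tests on the hitting set, and take the nonvanishing points from it, trying every choice of $a_0$ in Lemma 4. ∎

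### 4.6 Proof of Theorem 2

Here $\mathcal{K}_h=\mathcal{O}_h(k,s)$. Expansions may now be long, so we shorten them by differentiation before multiplying out. We use induction on $d$, starting from sparse interpolation at $d=0$. Thus atoms can be reconstructed with depth $2d$. Below, a *formula* is a multilinear formula over $\mathbb{F}$ of depth $2d+2$.

**Lemma 11.** *For all $h\ge0$, $m$ and $\alpha\ge1$, from the value $f$ of any $m$-sum $C$ we can obtain a formula for $f$, or an $\alpha$-handle for an unshared factor of $C$ of height greater than $h$.*

*Proof.* We use induction on $h$ and then on $m$, as in Lemma 10. A 1-sum is reconstructed factor by factor. If we obtain a proper subsum, we treat it and its complement by induction, and either return a handle or add the two formulas.

For $h=0$, either $f=0$, or Lemma 9 applies, or every irreducible factor of $f$ is an atom or has at most $s^a$ monomials. In the last case we reconstruct the factors separately.

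For $h\ge1$, define $c_0$, $\alpha'$, $\mathcal{B}$ and new handles as in Lemma 10. It suffices to obtain a new handle or a formula for $f$ while $|\mathcal{B}|<c_0$.

Say that a partial assignment $\nu$ *settles* $u$ if it assigns 1 to some variable of $u$, or assigns values to all variables of $u$. Write $u_\nu$ for the coefficient of $\nu|_{\mathsf{var}(u)}$ in $u$. If $\nu$ settles $u\in\mathcal{B}$, then $u_\nu$ is a constant or a sum of at most $k$ scaled products of atoms of height below $h$.

Suppose $\nu$ settles all of $\mathcal{B}$. Multiplying out shows that $[\nu]f$ is the value of an $mk^{c_0}$-sum. An unshared factor of this sum of height at least $h$ divides $u_\nu$ for some unshared factor $u\notin\mathcal{B}$ of $C$, whose height is also at least $h$. A handle for a factor of $u_\nu$ is a handle for $u$. So the induction hypothesis, with $h-1$ and $\alpha'$, lets us obtain a formula for $[\nu]f$ or a new handle.

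The algorithm does not know the variable sets of the members of $\mathcal{B}$. It uses the following procedure `LEARN`$(j,\nu)$, which attempts to reconstruct $g=[\nu]f$.

- If $j=0$, run the procedure of the induction hypothesis on $g$ polynomially many times, and store all its outputs. Return a formula that passes the checks in step 2(c) of `RECON` against $g$, if there is one.
- If $j>0$, call `LEARN`$(j-1,(\nu,y=1))$ for each unassigned variable $y$. Let $S$ be the set of $y$ for which a formula is returned. Then call `LEARN`$(j-1,(\nu,S=0))$. If this also returns a formula, return
$$g=g|_{S=0}+\sum_{y\in S}y\cdot(\partial_yg)\big|_{x=0\text{ for all }x\in S,\ x\le y}.$$
Each $y$ is absorbed into the top product gates, so depth and multilinearity are preserved.

Run `LEARN`$(|\mathcal{B}|,\emptyset)$. It makes at most $(n+1)^{c_0}$ calls with $j=0$. With high probability, each such call whose assignment settles all of $\mathcal{B}$ produces a correct formula or a new handle. If any stored output is a new handle, we guess it.

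Otherwise all these calls return formulas. We claim that `LEARN`$(j,\nu)$ then succeeds whenever $\nu$ leaves at most $j$ members of $\mathcal{B}$ unsettled. This is clear if none is unsettled. If $u$ is unsettled, then setting any unassigned variable of $u$ to 1 settles it. By induction on $j$, the set $S$ contains all these variables. So $(\nu,S=0)$ also settles $u$, and the last call succeeds. This proves the claim, and we get a formula for $f$. ∎

*Proof of Theorem 2.* Write
$$f=f(0)+\sum_ix_if_i,\qquad f_i=(\partial_{x_i}f)|_{x_1=\dots=x_{i-1}=0}.$$
At most $k$ summands of (1) contain $x_i$, so $f_i$ is the value of a $k$-sum. Lemma 11 with $h=d-1$ obtains a formula for $f_i$, since no atom has greater height. Formulas can be checked, so polynomially many repetitions find all $n$ of them with high probability. We combine them as in `LEARN`. ∎

## 5 Discussion and Open Problems

Constant-depth multilinear occur-$k$ formulas have long had polynomial-time identity tests in characteristic zero [ASSS16]. The results above show that they can also be reconstructed in polynomial time, with no increase in depth. Several questions remain.

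- **Exact parameters.** Theorem 1 preserves the top fan-in, but the inner fan-in may grow to a larger constant. Theorem 2 does not bound the occurrences in its output. Can these parameters be preserved?
- **Better exponents.** The nested induction in Lemma 10 gives very large constants. Moderate bounds would allow $k$ or $d$ to grow with $n$.
- **Removing multilinearity.** The hitting sets of [ASSS16] do not need multilinearity. Our proof uses it throughout, mainly because coefficient extraction acts on the factors of a product separately.
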